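# Piecewise Quadratic Moment Problems via a Single Semidefinite Program: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Popescu and Bertsimas showed that the best bound on $E[\phi(X)]$, given $E[f_i(X)]=q_i$, can be computed in polynomial time when each of $\phi,f_1,\dots,f_n$ is a quadratic form plus a function that is affine on each of $d$ polyhedra partitioning $R^m$. Their proof applies the ellipsoid method to the dual problem, with a separation routine built from an eigenvalue decomposition and $d$ quadratic programs. We give a short direct proof. Under the interior condition on $q$ that their argument also uses, the bound equals the value of one explicit semidefinite program of order $m+d$. The proof places an atom in each polyhedron and assigns the remaining second moment to an event of vanishing probability.

Polynomial time is meant in the customary sense for semidefinite programs. We also give a Turing-model version, which takes two a priori size bounds as input. Finally, we recover the multivariate Markov and Chebyshev bounds for convex sets, and show that the problem is NP-hard without the interior condition.

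## 1 Introduction.

We revisit the general tractability theorem for multivariate moment problems of Popescu and Bertsimas [10, Theorem 3]; see also [2]. Part (a) of that theorem treats quadratic functions by a semidefinite program. Part (b), where most of the work lies, treats piecewise functions by a separate algorithm. This raises two questions:

**(Q1)** *Is the piecewise problem itself a semidefinite program, for a reason that can be seen directly?*

**(Q2)** *Which assumptions does its efficient solution require?*

**General Problem.** Let $f=(f_0,\dots,f_n)$ with $f_0=1$, and let $q=(q_0,\dots,q_n)$ with $q_0=1$. We study

$$(P)\qquad Z_P=\sup\{E[\phi(X)] : E[f(X)]=q\},$$

where $X$ ranges over random vectors in $R^m$ for which $f(X)$ and $\phi(X)$ are integrable. Let $\mathcal M$ be the set of attainable vectors $E[f(X)]$. The *interior condition* requires $q$ to lie in the relative interior of $\mathcal M$. In [10] it enters through Isii's duality theorem [6], although it is not repeated in the statement of Theorem 3 there.

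As in [10], a problem counts as solvable in polynomial time once it has been reduced, in polynomial time, to a semidefinite program. Section 3.2 treats the bit complexity.

**Probability.** Marshall and Olkin [7] found the sharp bound on the probability of a convex set, given the mean and covariance. Vandenberghe, Boyd and Comanor [14] treated sets defined by quadratic inequalities, using scaled conditional moments as variables. Han et al. [5] merge the mass on each piece into its barycenter, for piecewise concave objectives and affine equality constraints.

**Finance.** For a maximum of affine payoffs with known mean and covariance, Bertsimas, Doan, Natarajan and Teo [1] use one semidefinite block per piece and realize the solution by Gaussian mixtures. Natarajan and Teo [8] replace these blocks by a single matrix. Their formulation is the closest to ours, and we borrow that matrix. Unluturk, Padmanabhan and Natarajan [13] treat maxima of quadratics. Sending vanishing mass to infinity is also an established device; see for example [9].

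In these formulations the equality constraints involve only polynomials of degree at most two, so feasibility does not depend on the piece in which a sample falls. With piecewise constraints, such as observed option prices, it does. The only earlier proof we know that covers the whole theorem is that of [10, 2].

**Contributions.** Our contribution is the observation that the devices above, combined with the continuity of a concave function, prove the whole theorem. The piecewise case then needs no dual problem, separation routine, or equivalence of separation and optimization. The paper is organized as follows:

1. Section 2 recalls two textbook facts about convexity.
2. Section 3.1 answers **(Q1)** by proving Theorem 3 of [10]. It then derives the probability bounds of Theorem 4 of [10].
3. Section 3.2 addresses **(Q2)**. It is not used in Section 3.1.

We do not revisit the univariate results or the NP-hardness theorem of [10].

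## 2 Generalized Moments. Means and Concavity

All sets and functions are Borel, and a prime denotes transposition.

**Result 1 (Means, see Richter [11])** *If an integrable random vector $Y$ takes values in a convex set $C$, then $E[Y]\in C$.*

Indeed, otherwise some affine function, nonconstant and nonnegative on $C$, is nonpositive at $E[Y]$. It then vanishes at $Y$ almost surely, and we conclude by induction on $\dim C$.

Apply this to $Y=(f(X),\phi(X))$ and the convex hull of its range. It follows that Problem (P) and the set $\mathcal M$ are unchanged if we admit only finitely supported $X$. In particular, we may assume that $X$ has finite second moments.

For $s\in\mathcal M$, let $V(s)$ be the value of Problem (P) with $s$ in place of $q$. Mixing distributions shows that $\mathcal M$ is convex and that $V$ is concave.

**Result 2 (Concavity, Rockafellar [12, Theorems 10.1 and 23.4])** *Suppose that the interior condition holds and $V(q)<\infty$. Then:*

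**(a)** *$V$ is continuous at $q$, relative to $\mathcal M$.*

**(b)** *There is a vector $y$ with $V(s)\le y's$ for all $s\in\mathcal M$ and $V(q)=y'q$.*

The cited theorems state that a finite concave function is continuous, and has a supergradient, at each relative interior point of its domain. They apply because $q$ is a proper convex combination of any $s\in\mathcal M$ and another point of $\mathcal M$, which forces $V(s)<\infty$. The constant term in (b) is absorbed in $y_0$, since $s_0=1$.

## 3 Multivariate Bounds. Formulation and Complexity.

### 3.1 The Semidefinite Program

Let $D_1,\dots,D_d$ be nonempty polyhedra that partition $R^m$, each described by strict or weak linear inequalities. Making all the inequalities weak gives the closure $\overline{D}_k=\{x: G_kx\le h_k\}$. As in [10], we consider functions given for $x\in D_k$ by

$$\phi(x)=x'Ax+b_k'x+c_k,\qquad f_i(x)=x'A_ix+b_{ik}'x+c_{ik}. \tag{1}$$

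The symmetric matrices $A,A_i$ may be indefinite, and the functions may be discontinuous.

Our variable is the symmetric matrix

$$W=\begin{bmatrix}\operatorname{diag}(p)&U'\\ U&\Sigma\end{bmatrix},\qquad p\in R^d,\quad U=(u_1,\dots,u_d)\in R^{m\times d}.$$

Let $K$ be the set of such matrices that satisfy

$$W\succeq0,\qquad \sum_k p_k=1,\qquad G_ku_k\le p_kh_k,\quad k=1,\dots,d.$$

Define the linear function

$$L(W)=\operatorname{tr}(A\Sigma)+\sum_k(b_k'u_k+c_kp_k),$$

and define $L_i(W)$ in the same way from the coefficients of $f_i$.

**Theorem 1** *Suppose that the interior condition holds. In each of the following cases $Z_P$ is the value, possibly $+\infty$, of a semidefinite program whose size is polynomial in that of the data.*

**(a)** *If $d=1$, write $\phi(x)=\binom1x'F\binom1x$ and $f_i(x)=\binom1x'F_i\binom1x$, with $F,F_i$ symmetric. Then*

$$Z_P=\inf\Big\{y'q:\ \sum_{i=0}^n y_iF_i-F\succeq0\Big\}. \tag{2}$$

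**(b)** *For any $d$ and any functions of the form (1), $Z_P$ equals*

$$Z_S=\sup\{L(W):\ W\in K,\ L_i(W)=q_i,\ i=1,\dots,n\}. \tag{3}$$

**Proof:**

**(a)** This is the usual supergradient argument. Multiples of the vectors $\binom1x$ are dense in $R^{m+1}$, so the constraint in (2) says that $y'f(x)\ge\phi(x)$ for all $x$. Taking expectations gives $Z_P\le y'q$ for every feasible $y$. If $Z_P<\infty$, the vector $y$ of Result 2(b) has $y'q=Z_P$. It is feasible, because the point mass at $x$ gives $\phi(x)\le V(f(x))\le y'f(x)$.

**(b)** For $x\in D_k$ let $\xi(x)=(e_k,x)\in R^{d+m}$, where $e_k$ is the $k$th unit vector. Put $W(X)=E[\xi(X)\xi(X)']$.

*Step 1: $Z_P\le Z_S$.* The matrix $W(X)$ is positive semidefinite and has the form above, with

$$p_k=P(X\in D_k),\qquad u_k=E[X\chi_{D_k}(X)],\qquad \Sigma=E[XX'].$$

Integrating $G_kX\le h_k$ over the event $X\in D_k$ shows that $W(X)\in K$. By (1),

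$$E[\phi(X)]=L(W(X)),\qquad E[f_i(X)]=L_i(W(X)). \tag{4}$$

Hence $Z_P\le Z_S$.

*Step 2: every $W\in K$ is a limit of matrices $W(X)$.* Since $W\succeq0$, we have $p\ge0$, and $u_k=0$ whenever $p_k=0$. We omit those indices. For the others, $x_k=u_k/p_k$ lies in $\overline D_k$, and

$$W=\sum_k p_k\binom{e_k}{x_k}\binom{e_k}{x_k}'+\begin{bmatrix}0&0\\0&\Delta\end{bmatrix},\qquad \Delta=\Sigma-\sum_kp_kx_kx_k'. \tag{5}$$

Here $\Delta\succeq0$, as it is a Schur complement in $W$. Let $Y$ be a centered Gaussian vector with covariance $\Delta$, and choose points $x_k(t)\in D_k$ that tend to $x_k$ as $t\downarrow0$. Define the mixture

$$X_t=\begin{cases}x_k(t),&\text{with probability }(1-t^2)p_k,\\ Y/t,&\text{with probability }t^2.\end{cases}$$

The contribution of the atoms to $W(X_t)$ tends to the first term of (5). The contribution of $Y/t$ is the second moment matrix of $t\,\xi(Y/t)$. Whichever polyhedron contains $Y/t$, this vector is at distance $t$ from $(0,Y)$. Its second moment matrix therefore tends to the second term of (5). Thus $W(X_t)\to W$.

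*Step 3: $Z_S\le Z_P$.* We may assume $Z_P<\infty$. Let $W$ be feasible in (3), and take $X_t$ from Step 2. By (4), $E[f(X_t)]\to q$. Result 2(a) now gives

$$L(W)=\lim_{t\downarrow0}E[\phi(X_t)]\le\lim_{t\downarrow0}V\big(E[f(X_t)]\big)=V(q)=Z_P.\qquad\square$$

Program (2) is program (17) of [10], with the term $y_0$ restored in the objective. When $d=1$, every $W\in K$ equals $W(X)$ for a Gaussian $X$. In that case (3) is exact even without the interior condition.

**Applications in finance.** Payoffs of calls and puts on stocks or indices have the form (1), with the $D_k$ cut out by the strike hyperplanes. Means, covariances and observed option prices can therefore all be imposed in (3), which has polynomial size whenever $d$ does. As in [10], the resulting bound is valid for nonnegative prices, but need not be tight for them.

We next derive the bounds on $P(X\in S)$ in [10, Theorem 4], again by replacing mass with its barycenter. Part (b) below, and the idea of its proof, are due to Marshall and Olkin [7].

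**Theorem 2** *Let $S\subseteq R^m$ be nonempty.*

**(a)** *If $S\subseteq R^m_+$ is convex and $M>0$ componentwise, then over nonnegative $X$ with mean $M$,*

$$\sup P(X\in S)=\min\Big(1,\ \max_i\frac{M_i}{\inf_{x\in S_i}x_i}\Big),$$

*where $S_i=\{x\in S: M_ix_j\le M_jx_i\text{ for all }j\}$, $M_i/0=\infty$ and $\inf\emptyset=\infty$.*

**(b)** *If $S$ is convex and $\Gamma\succ0$, then over $X$ with mean $M$ and covariance $\Gamma$,*

$$\sup P(X\in S)=\frac1{1+\inf_{x\in S}(x-M)'\Gamma^{-1}(x-M)}.$$

**(c)** *Let $S$ be a union of nonempty convex sets $C_1,\dots,C_d$, and put $C_0=R^m$. Suppose that the $f_i$ are linear or quadratic and that the interior condition holds. Then, with the indices in $W$ and $L_i$ running over $k=0,\dots,d$,*

$$\sup P(X\in S)=\sup\Big\{\sum_{k\ge1}p_k:\ W\succeq0,\ \sum_{k\ge0}p_k=1,\ u_k\in p_k\overline C_k\ \ \forall k,\ L_i(W)=q_i\ \ \forall i\Big\}.$$

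*This is a convex program, and a semidefinite program if the $C_k$ are polyhedra.*

**Proof:** In (a) and (b) we fix $0<\alpha<1$ and decide when some feasible $X$ has $\beta=P(X\in S)\ge\alpha$. For such an $X$, the point $x=E[X\mid X\in S]$ lies in $S$ by Result 1.

**(a)** Nonnegativity gives $\alpha x\le\beta x\le M$. Conversely, if $x\in S$ and $\alpha x\le M$, put mass $\alpha$ at $x$ and the rest at $(M-\alpha x)/(1-\alpha)$. The bound is thus $\min(1,\sup_{x\in S}\min_iM_i/x_i)$. The sets $S_i$ cover $S$, and on $S_i$ the inner minimum is $M_i/x_i$.

**(b)** Translate so that $M=0$, and let $\rho=x'\Gamma^{-1}x$. The variable $x'\Gamma^{-1}X$ has variance $\rho$, and its covariance with $\chi_S(X)$ is $\beta\rho$. The Cauchy–Schwarz inequality gives $\beta^2\rho^2\le\rho\beta(1-\beta)$, so $\alpha\le\beta\le1/(1+\rho)$.

Conversely, if $x\in S$ and $\alpha\le1/(1+\rho)$, then $\Delta=\Gamma-\frac{\alpha}{1-\alpha}xx'\succeq0$. Put mass $\alpha$ at $x$, and distribute the rest as a Gaussian with mean $-\alpha x/(1-\alpha)$ and covariance $\Delta/(1-\alpha)$. This distribution has mean $0$ and covariance $\Gamma$.

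**(c)** Repeat the proof of Theorem 1(b) with $\xi=(e_\kappa,X)$, where $\kappa$ is a random label such that $X\in C_\kappa$. In Step 1, choose $\kappa\ge1$ exactly when $X\in S$. Then $\sum_{k\ge1}p_k=P(X\in S)$, and $u_k\in p_kC_k$ by Result 1. In Step 2, give $x_k(t)\in C_k$ the label $k$, and give $Y/t$ the label $0$. Then $E[f(X_t)]\to q$ and $P(X_t\in S)\ge(1-t^2)\sum_{k\ge1}p_k$, so Step 3 applies. $\square$

**Applications in probability.** For $\delta\ge0$ and $S=\{x:x_i\ge(1+\delta_i)M_i\ \forall i\}$, part (a) gives the Markov bound $\min_i 1/(1+\delta_i)$. For $m=1$ and $S$ a half-line, part (b) gives the one-sided Chebyshev inequality.

### 3.2 The Complexity of the Bounds.

In the Turing model, polynomial algorithms for semidefinite programs need a priori bounds on the size of solutions. We show that two natural bounds suffice for (3), using the following standard tool.

**Result 3 (Grötschel, Lovász and Schrijver [4, Theorem 4.3.13])** *Suppose a convex body is given by a membership test, a rational ball inside it and a rational ball containing it. Suppose a concave function is given by an evaluation routine and a Lipschitz constant. Then its maximum over the body can be computed to within $\epsilon$ in oracle time polynomial in the dimension and in the encoding lengths of the balls, the constant and $\epsilon$.*

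**Proposition 1** *In Theorem 1(b), let the data be rational and $Z_P<\infty$. Suppose we are given positive rationals $\epsilon,\Lambda,B$ such that:*

*(i) some $y$ as in Result 2(b) has $|y_i|\le\Lambda$ for all $i\ge1$;*

*(ii) some feasible $X$ has $E[\phi(X)]\ge Z_P-\epsilon$ and $E\|X\|^2\le B$.*

*Then $Z_P$ can be computed to within $2\epsilon$ in time polynomial in the encoding length of the data, $\epsilon$, $\Lambda$ and $B$.*

Such $\Lambda$ and $B$ always exist. When the second moments are prescribed, $B$ can be read from the data.

**Proof:** Let $g(W)=L(W)-\Lambda\sum_{i\ge1}|L_i(W)-q_i|$. By (i) and (4), $g(W(X))\le Z_P$ for every $X$, so $g\le Z_P$ on $K$ by Step 2. By (ii), the maximum of $g$ over $K_B=\{W\in K:\operatorname{tr}\Sigma\le B\}$ is at least $Z_P-\epsilon$. It remains to check that Result 3 applies to $K_B$.

Membership in $K_B$ is decided by Gaussian elimination and linear inequalities, and $K_B$ is bounded because $\operatorname{tr}W\le B+1$. By linear programming, find for each $k$ rational points $x_{kj}\in\overline D_k$ that affinely span $\overline D_k$. Form the matrices $\binom{e_k}{x_{kj}}\binom{e_k}{x_{kj}}'$. Form also the matrices obtained from one of these by adding $(e_i+e_j)(e_i+e_j)'$ to the block $\Sigma$, for $1\le i\le j\le m$.

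All these matrices have polynomial encoding length, and they lie in $K_B$ after we increase $B$ if necessary. They affinely span $K$: their differences give every direction in $\Sigma$, and on $K$ each $(p_k,u_k)$ is a linear combination of the vectors $(1,x_{kj})$, with $\sum_kp_k=1$. Choose an affine basis among them. In the resulting coordinates $K_B$ is a convex body that contains the standard simplex, which supplies the inner ball. $\square$

The same proof applies to Theorem 2(c) if each $\overline C_k$ is given by a membership test and by rational points that affinely span it.

Finally, we show that some assumptions of this kind are unavoidable.

**Theorem 3 (Limits of the polynomial bound)**

**(a)** *Without the interior condition, computing $Z_P$ to within $1$ for functions of the form (1) is NP-hard, even if $n=1$.*

**(b)** *With the interior condition and $d=1$, the value $Z_P$ can be an integer whose number of digits is exponential in $m$, although all coefficients are integers of absolute value at most $2$.*

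**Proof:**

**(a)** Given a graph on $m$ vertices with edge set $\mathcal E$, let

$$\phi(x)=\sum_{ij\in\mathcal E}(x_i-x_j)^2,\qquad f_1(x)=\max(0,\|x\|_\infty-1),\qquad q_1=0.$$

Partition $R^m$ into the cube $[-1,1]^m$ and $2m$ further polyhedra, according to the index and sign of the first coordinate of largest absolute value. The function $f_1$ is affine on each of these sets. The constraint says that $X$ lies in the cube almost surely. Since $\phi$ is convex, $Z_P$ is its maximum over the vertices of the cube. This is four times the size of a maximum cut, which is NP-hard to compute [3].

**(b)** We adapt Khachiyan's repeated squaring example. Maximize $-E[X_m^2]$ subject to $E[X_1]=2$ and $E[X_{j+1}-X_j^2]=0$ for $j<m$. The map $x\mapsto(f_1(x),\dots,f_m(x))$ is onto $R^m$, so the interior condition holds. Jensen's inequality gives $E[X_m^2]\ge2^{2^m}$, with equality for a point mass. Hence $Z_P=-2^{2^m}$. $\square$

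## 4 Conclusions

The piecewise quadratic moment problem over $R^m$ is tractable for a simple reason. Its functions depend on a distribution only through the mass and barycenter of each polyhedron and one overall second moment matrix. Any values of these quantities that satisfy the evident linear and semidefinite constraints can be approached by atoms together with a small mass far from the origin. Under the interior condition, concavity makes the approximation harmless, and the bound is the value of the single program (3).
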